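\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\calT}{\mathcal{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\GP}{\mathrm{GP}}
\newcommand{\SSR}{\mathrm{SSR}}
\newcommand{\SSE}{\mathrm{SSE}}
\newcommand{\cvgd}{\stackrel{d}{\rightarrow}}
\newcommand{\cvgp}{\stackrel{p}{\rightarrow}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\eps}{\varepsilon}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\title[A Short Proof for the $F_{\max}$-Test]{A Short Proof of the Limit
Theorem for the $F_{\max}$-Test under a Necessary and Sufficient Condition}
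\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a corrected form of the main theorem of Zhang, Cheng,
Tseng and Wu (2013) on the $F_{\max}$-test for functional one-way ANOVA. The
theorem covers the null limit, the nonparametric bootstrap, the limit under
local alternatives and root-$n$ consistency. As printed it is false: we exhibit
bounded continuous curves that meet all its hypotheses and for which the
statistic diverges. We therefore add one tightness condition, and show that for
continuous curves the theorem holds if and only if this condition does. The
condition is automatic for Gaussian data, and in general it follows from a
moment bound on the increments. The proof rests on one elementary inequality,
which controls both the numerator and the denominator of the statistic, for
both the sample and the bootstrap sample. No empirical process theory is used.
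\end{abstract}

\maketitle

\noindent{\it keywords} functional ANOVA; local power; nonparametric bootstrap;
pointwise $F$-test; tightness.

\section{Introduction}

Comparing the mean curves of several groups is a basic task in functional data
analysis. Suppose that on an interval $\calT=[a,b]$ we observe
\[
y_{ij}(t)=\mu_i(t)+v_{ij}(t),\qquad j=1,\ldots,n_i,\quad i=1,\ldots,k,
\]
where $k\ge2$, $n=\sum_i n_i$, and the subject effects $v_{ij}$ are independent
copies of a centered process $v$ with covariance function $\gamma$. The
hypothesis of interest is $H_0:\mu_1=\cdots=\mu_k$. At each $t$ one can form
the classical statistic
\[
F_n(t)=\frac{\SSR_n(t)/(k-1)}{\SSE_n(t)/(n-k)},
\]
where $\SSR_n=\sum_i n_i(\bar y_i-\bar y)^2$ and
$\SSE_n=\sum_{i,j}(y_{ij}-\bar y_i)^2$, with group means $\bar y_i$ and grand
mean $\bar y$. A ratio with zero denominator is read as $\infty$.

The pointwise test goes back to \citet{RS}, and \citet{ZL} obtained a global
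test by integrating $F_n$. \citet{ZCTW}, henceforth ZCTW, studied
\[
F_{\max}=\sup_{t\in\calT}F_n(t)
\]
with a bootstrap critical value. By their \emph{main theorem} we mean their
Propositions 2.1--2.4 taken together. All our comments concern that preprint; we
have not consulted the later journal version \citep{ZCWZ}. The proof in ZCTW
imports a limit lemma from \citet{ZL} and then infers equicontinuity of the
sequence $(F_n)$ from continuity of each $F_n$. This inference is invalid.
Indeed, continuous processes can fail the central limit theorem in $C(\calT)$
even if they are bounded \citep{SD} or have H\"older mean-square increments
\citep{Hahn}. \citet{BK26} and \citet{Bastian} avoid this obstacle, for
confidence bands, by working on grids. Related sup-norm methods based on a
functional central limit theorem are given by \citet{DKA} and \citet{TS}.

Even when that central limit theorem is granted, the shortest rigorous route to
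the main theorem previously known to us needs several further results. These
are the bootstrap central limit theorem of \citet{GZ} or \citet{PW}, adapted to
$k$ samples of residuals; uniform laws of large numbers for the squared curves
and for their bootstrap versions; a conditional continuous mapping theorem; and
a regularity theorem for the law of a Gaussian supremum. See \citet{VW} for the
empirical process theory involved.

This paper makes three contributions. First, we replace the empirical process
theory by one inequality, Lemma~\ref{lem:osc}, which is proved in two
paragraphs. A bootstrap sum is a superposition of ordinary sums whose sizes
decrease factorially, and a root sum of squares is bounded by an average of
signed sums. Hence a bound on the oscillation of ordinary sums controls every
process in the problem, and only finite-dimensional limits remain. Secondly, we
show that the main theorem is false under its printed hypotheses, so that it
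cannot be proved as it stands. Thirdly, we show that for continuous curves the
hypothesis we add is implied by the conclusion of the theorem. Our proof
therefore covers every such model in which the theorem is true. We also verify
this hypothesis directly from a moment bound.

The individual devices are classical. Splitting weights into level sets is the
idea behind the multiplier inequality \citep[Lemma~2.9.1]{VW}, a version of
which \citet{PW} applied to bootstrap weights. Bounding sums of squares by
random signs, and using log-concavity to study a Gaussian norm, are standard in
probability on Banach spaces; see \citet{LT} for background. Handling a
conditional law through two replicates is due to \citet{H52}; see \citet{BK19}.

Section~\ref{sec:main} states the corrected theorem, and Section~\ref{sec:disc}
treats curves observed on a grid. Section~\ref{sec:nec} contains the
counterexample and the converse, and Section~\ref{sec:conc} concludes. All
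proofs are in the Appendix. The proof of the main theorem ends with
Section~\ref{pf:power} and uses nothing that comes after it.

\section{Main Results}\label{sec:main}

\subsection{The Limit under the Null Hypothesis}

Write $|\cdot|$ for the Euclidean norm, $\|f\|=\sup_{t\in\calT}|f(t)|$, and
$\sigma(t)=\sqrt{\gamma(t,t)}$. The group sizes are regarded as functions of
$n$, defined for all large $n$. The hypotheses of ZCTW are the following.

\medskip
\centerline{\bf Condition A}
\begin{enumerate}
\item Each $\mu_i$ is square integrable.
\item The $v_{ij}$ are i.i.d., with mean zero and covariance $\gamma$.
\item $n_i/n\to\tau_i\in(0,1)$ for each $i$.
\item $\E[\int_\calT v^2(t)\,dt]^2<\infty$.
\item $\gamma$ is H\"older continuous with exponent $2\beta\in(0,1]$, and
$\sigma>0$ on $\calT$.
\item $\sup_{s,t}\E[v^2(s)v^2(t)]<\infty$.
\end{enumerate}
\medskip

The $m$th dyadic grid consists of the points $a+l2^{-m}(b-a)$,
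$0\le l\le 2^m$. Let $\pi_mt$ be its largest point not exceeding $t$, and put
$\Delta_mf(t)=f(t)-f(\pi_mt)$. For independent copies $v_1,v_2,\ldots$ of $v$,
let $Z_N=N^{-1/2}(v_1+\cdots+v_N)$.

\medskip
\centerline{\bf Condition B}
\smallskip
\noindent The process $v$ has continuous paths, and
\[
K_m:=\sup_{N\ge1}\E\|\Delta_mZ_N\|\longrightarrow0\qquad(m\to\infty).
\]

Continuity is taken for granted in the proofs of ZCTW. The requirement
$K_m\to0$ is a classical way of expressing the central limit theorem in
$C(\calT)$, going back to Pisier \citep[see][Section~10.1]{LT}. It is verified
from moments in Proposition~\ref{prop:moment} and shown to be necessary in
Proposition~\ref{prop:nec}.

Let $\bw=(w_1,\ldots,w_{k-1})^T$ have i.i.d.\ coordinates with law
$\GP(0,\gamma_w)$, the centered Gaussian process with covariance
$\gamma_w(s,t)=\gamma(s,t)/\{\sigma(s)\sigma(t)\}$. By A5 and Kolmogorov's
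continuity theorem, $\GP(0,\gamma)$ and $\GP(0,\gamma_w)$ have versions that
are H\"older continuous of every order below $\beta$. We always use these.

\begin{proposition}\label{prop:null}
If Conditions A and B and $H_0$ hold, then
\[
F_{\max}\cvgd R_0:=\sup_{t\in\calT}\frac1{k-1}\sum_{i=1}^{k-1}w_i^2(t).
\]
\end{proposition}

\subsection{Bootstrapping the Null Distribution}

Draw curves $v_{ij}^*$ independently and uniformly from the residuals
$y_{ij}-\bar y_i=v_{ij}-\bar v_i$, and compute $F_{\max}^*$ from them. Group
$i$ may be drawn from all $n$ residuals, as in Section~2 of ZCTW, or from its
own $n_i$ residuals, as in their Section~3. Our results cover both schemes. Let
$G_n$ be the distribution function of $F_{\max}^*$ given the data, and let $G$
be that of $R_0$. For $0<\alpha<1$, denote their $(1-\alpha)$-quantiles by
$C_\alpha^*$ and $C_\alpha$.

\begin{proposition}\label{prop:boot}
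If Conditions A and B hold, then, whatever the mean functions,
\[
F_{\max}^*\cvgd R_0,\qquad \sup_x|G_n(x)-G(x)|\cvgp0,\qquad
C_\alpha^*\cvgp C_\alpha .
\]
Under $H_0$, moreover, $P(F_{\max}\ge C_\alpha^*)\to\alpha$.
\end{proposition}

\subsection{The Local Power}

For a fixed function $\bd=(d_1,\ldots,d_k)^T$, consider
\[
H_{1n}:\ \mu_i=\mu_0+n_i^{-1/2}d_i,\qquad i=1,\ldots,k.
\]
Let $\bb=(\sqrt{\tau_1},\ldots,\sqrt{\tau_k})^T$ and $\bP=\bI_k-\bb\bb^T$.
Write $\bP=\bU\bU^T$, where $\bU$ has $k-1$ orthonormal columns, and set
$\bdelta=\bU^T\bd/\sigma$.

\begin{proposition}\label{prop:alt}
If Conditions A and B and $H_{1n}$ hold, with $\bd$ bounded, then
\[
F_{\max}\cvgd R_1:=\sup_{t\in\calT}\frac1{k-1}
\sum_{i=1}^{k-1}[w_i(t)+\delta_i(t)]^2 .
\]
\end{proposition}

No continuity of $\bd$ is required. Unbounded $\bd$ gives only degenerate
cases, which are settled at the end of Section~\ref{pf:limit}.

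\begin{proposition}\label{prop:power}
Let Conditions A and B and $H_{1n}$ hold, with
$\delta^2:=\int_\calT|\bdelta(t)|^2dt<\infty$. Then
\[
\liminf_{n\to\infty}P(F_{\max}\ge C_\alpha^*)\ge
P\Big(\chi_{k-1}<\frac{\delta}{\sqrt{b-a}}-\sqrt{(k-1)C_\alpha}\Big),
\]
where $\chi_{k-1}$ is the length of a standard normal vector in
$\mathbb{R}^{k-1}$. The right side tends to $1$ as $\delta\to\infty$, so the
test is root-$n$ consistent.
\end{proposition}

\subsection{Checking Condition B}

The usual Kolmogorov moment bound is enough.

\begin{proposition}\label{prop:moment}
Suppose that $v$ is centered, has continuous paths, and satisfies
\begin{equation}\label{eq:moment}
\E|v(s)-v(t)|^p\le L|s-t|^{1+\eta}\qquad(s,t\in\calT)
\end{equation}
for some $p\ge2$, $\eta>0$ and $L<\infty$. Then $K_m=O(2^{-m\eta/p})$.
\end{proposition}

For Gaussian $v$, Condition A5 gives \eqref{eq:moment} with any $p>1/\beta$, so
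in that case Condition A suffices. The simulation models of ZCTW, including the
heavy-tailed ones, satisfy \eqref{eq:moment} with $p=2$ and $\eta=1$.

\section{Effect of Discretization}\label{sec:disc}

On a fixed grid no correction is needed. Let $a=t_1<\cdots<t_M=b$ have largest
gap $h$. Let $R_{1,M}$ be defined as $R_1$, with the supremum restricted to
this grid.

\begin{proposition}\label{prop:grid}
Under Condition A alone, Propositions \ref{prop:null}--\ref{prop:alt} hold when
all suprema over $\calT$ are restricted to $\{t_1,\ldots,t_M\}$. If $\bd$ is
H\"older continuous of order $\tilde\beta\in(0,\beta)$, in particular if
$\bd=0$, then $0\le R_1-R_{1,M}\le \Lambda h^{\tilde\beta}$ for a finite random
variable $\Lambda$ that does not depend on the grid.
\end{proposition}

\section{Necessity of Condition B}\label{sec:nec}

\subsection{A counterexample}

The following construction is in the spirit of \citet{SD} and \citet{Hahn}.
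Take $\calT=[0,1]$, $\ell_1=1/8$ and $\ell_{j+1}=\ell_j^2$. Let $h_j$ be the
$\ell_j$-periodic function that equals $1$ within distance $\ell_j^2$ of
$\ell_j\mathbb{Z}$, vanishes beyond distance $2\ell_j^2$, and is linear in
between. Its average value is $3\ell_j$. Put
\begin{equation}\label{eq:example}
v(t)=h_J(t+U)-3\ell_J,
\end{equation}
where $U$ is uniform on $[0,1]$, and $J$ is independent of $U$ with $P(J=j)$
proportional to $j^{-3/2}$ for $j\ge1$.

\begin{proposition}\label{prop:counter}
The process \eqref{eq:example} has continuous paths and $|v|\le1$. With
$\mu_i=0$ and any group sizes obeying A3, Condition A holds with $2\beta=1/2$.
Nevertheless $F_{\max}\cvgp\infty$ and $F_{\max}^*\cvgp\infty$.
\end{proposition}

Since $R_0$ is finite, Propositions 2.1, 2.2 and 2.3 of ZCTW all fail for this
model. The reason is that bumps of very different widths always overlap
somewhere, and the supremum finds such a place.

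\subsection{The converse}

No weaker hypothesis can take the place of Condition B.

\begin{proposition}\label{prop:nec}
Let Condition A hold and let $v$ have continuous paths. If
$F_{\max}\cvgd R_1$ under $H_{1n}$ for every continuous $\bd$, then Condition B
holds. Hence the conclusions of Propositions \ref{prop:null}--\ref{prop:power}
hold together if and only if Condition B does.
\end{proposition}

\section{Concluding Remarks}\label{sec:conc}

The asymptotic theory of the $F_{\max}$-test is governed by the single sequence
$K_m$. Once $K_m\to0$, studentizing and resampling need no further assumption.
In particular, we need neither $\E\|v\|^2<\infty$ nor a central limit theorem
for the sample covariance function. Root-$n$ consistency is already visible at
one time point, so no comparison with the integrated test is required. The
counterexample does not affect the numerical work of ZCTW, which is carried out
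on fixed grids.

\begin{thebibliography}{99}

\bibitem[Bastian(2026)]{Bastian}
Bastian, P. (2026). Fair confidence bands for rough functional data.
arXiv:2612.14908.

\bibitem[Bastian and Kutta(2026)]{BK26}
Bastian, P. and Kutta, T. (2026). Simultaneous inference for partially observed
functional time series. arXiv:2606.31269.

\bibitem[Billingsley(1999)]{Bill}
Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed.
Wiley.

\bibitem[B\"ucher and Kojadinovic(2019)]{BK19}
B\"ucher, A. and Kojadinovic, I. (2019). A note on conditional versus joint
unconditional weak convergence in bootstrap consistency results.
\emph{J. Theoret. Probab.} \textbf{32}, 1145--1165.

\bibitem[Dette et al.(2020)]{DKA}
Dette, H., Kokot, K. and Aue, A. (2020). Functional data analysis in the Banach
space of continuous functions. \emph{Ann. Statist.} \textbf{48}, 1168--1192.

\bibitem[Gin\'e and Zinn(1990)]{GZ}
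Gin\'e, E. and Zinn, J. (1990). Bootstrapping general empirical measures.
\emph{Ann. Probab.} \textbf{18}, 851--869.

\bibitem[Hahn(1977)]{Hahn}
Hahn, M. G. (1977). A note on the central limit theorem for square-integrable
processes. \emph{Proc. Amer. Math. Soc.} \textbf{64}, 331--334.

\bibitem[Hoeffding(1952)]{H52}
Hoeffding, W. (1952). The large-sample power of tests based on permutations of
observations. \emph{Ann. Math. Statist.} \textbf{23}, 169--192.

\bibitem[Hoeffding(1963)]{H63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} \textbf{58}, 13--30.

\bibitem[Ledoux and Talagrand(1991)]{LT}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}.
Springer.

\bibitem[Pr{\ae}stgaard and Wellner(1993)]{PW}
Pr{\ae}stgaard, J. and Wellner, J. A. (1993). Exchangeably weighted bootstraps
of the general empirical process. \emph{Ann. Probab.} \textbf{21}, 2053--2086.

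\bibitem[Pr\'ekopa(1973)]{Pre}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions.
\emph{Acta Sci. Math. (Szeged)} \textbf{34}, 335--343.

\bibitem[Ramsay and Silverman(2005)]{RS}
Ramsay, J. O. and Silverman, B. W. (2005). \emph{Functional Data Analysis},
2nd ed. Springer.

\bibitem[Strassen and Dudley(1969)]{SD}
Strassen, V. and Dudley, R. M. (1969). The central limit theorem and
$\varepsilon$-entropy. \emph{Lecture Notes in Math.} \textbf{89}, 224--231.

\bibitem[Telschow and Schwartzman(2019)]{TS}
Telschow, F. J. E. and Schwartzman, A. (2019). Simultaneous confidence bands
for functional data using the Gaussian kinematic formula. arXiv:1901.06386.

\bibitem[van der Vaart and Wellner(1996)]{VW}
van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.

\bibitem[Zhang et al.(2013)]{ZCTW}
Zhang, J.-T., Cheng, M.-Y., Tseng, C.-J. and Wu, H.-T. (2013). A new test for
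one-way ANOVA with functional data and application to ischemic heart screening.
arXiv:1309.7376.

\bibitem[Zhang et al.(2019)]{ZCWZ}
Zhang, J.-T., Cheng, M.-Y., Wu, H.-T. and Zhou, B. (2019). A new test for
functional one-way ANOVA with applications to ischemic heart screening.
\emph{Comput. Statist. Data Anal.} \textbf{132}, 3--17.

\bibitem[Zhang and Liang(2014)]{ZL}
Zhang, J.-T. and Liang, X. (2014). One-way ANOVA for functional data via
globalizing the pointwise $F$-test. \emph{Scand. J. Statist.} \textbf{41},
51--71.

\end{thebibliography}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs of the Results}

Number the subjects $u=1,\ldots,n$. Let $x_1,\ldots,x_n$ denote either the
subject effects or the bootstrap curves, with group means $\bar x_i$, and let
$g(u)$ be the group of $u$. Define
\[
\bz_n=(\sqrt{n_1}\,\bar x_1,\ldots,\sqrt{n_k}\,\bar x_k)^T,\qquad
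s_n=\Big\{\frac1{n-k}\sum_u(x_u-\bar x_{g(u)})^2\Big\}^{1/2}.
\]
Write $Y_n=(\bz_n,s_n)$ in the first case and $Y_n^*=(\bz_n^*,s_n^*)$ in the
second. Let $Y=(\bz,\sigma)$, where $\bz$ has $k$ i.i.d.\ $\GP(0,\gamma)$
coordinates. Unless stated otherwise, expectations are over both the data and
the draws. We begin with two lemmas.

\begin{lemma}\label{lem:osc}
Under Conditions A and B there is a constant $C$ such that
$\E\|\Delta_mY_n\|+\E\|\Delta_mY_n^*\|\le CK_m$ for all $m$ and all large $n$.
\end{lemma}

\begin{proof}
We claim that, with $c=4+\sqrt k$,
\begin{equation}\label{eq:subset}
\E\Big\|\sum_{u\in A}\Delta_mx_u\Big\|\le c\sqrt n\,K_m
\qquad\text{for every }A\subset\{1,\ldots,n\}.
\end{equation}
For the subject effects this holds by the definition of $K_m$. For the
bootstrap curves, let $N_u$ count the draws with index in $A$ that pick subject
$u$, and put $A_r=\{u:N_u\ge r\}$. Then
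\[
\sum_{u\in A}v_u^*=\sum_{r\ge1}\sum_{u\in A_r}v_u-\sum_{u=1}^nN_u\bar v_{g(u)} .
\]
In either scheme the counts are independent of the data, and $N_u$ is binomial
with mean at most $1$. Thus $P(N_u\ge r)\le1/r!$ and
$\E\sqrt{\#A_r}\le\sqrt{n/r!}$. Conditioning on the counts, we bound the left
side of \eqref{eq:subset} by
\[
K_m\sum_{r\ge1}\sqrt{n/r!}+\sum_{i=1}^kn_i\frac{K_m}{\sqrt{n_i}}
\le c\sqrt n\,K_m .
\]

Taking $A$ to be a group bounds each coordinate of $\Delta_m\bz_n$. Next,
$\sqrt{n-k}\,s_n(t)$ is the length of a fixed orthogonal projection of
$(x_1(t),\ldots,x_n(t))$. So, for independent random signs $\epsilon_u$,
\[
\sqrt{n-k}\,|\Delta_ms_n(t)|\le\Big\{\sum_u|\Delta_mx_u(t)|^2\Big\}^{1/2}
\le\sqrt3\,\E_\epsilon\Big\|\sum_u\epsilon_u\Delta_mx_u\Big\| .
\]
The last step is Khintchine's inequality: a sum $S=\sum_u\epsilon_ua_u$ has
$\E S^4\le3(\E S^2)^2$, whence $\E S^2\le3(\E|S|)^2$ by H\"older's inequality.
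For fixed signs, the sum on the right is a difference of two sums of the form
\eqref{eq:subset}. Therefore $\E\|\Delta_ms_n\|\le2cK_m\sqrt{3n/(n-k)}$.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $Y_n^{**}$ come from a second, independent set of draws on the same data,
and let $Y'$ be an independent copy of $Y$. Then
\[
Y_n\cvgd Y\qquad\text{and}\qquad(Y_n^*,Y_n^{**})\cvgd(Y,Y').
\]
This holds for finite-dimensional distributions under Condition A, and in the
supremum norm under Conditions A and B.
\end{lemma}

\begin{proof}
Fix finitely many time points, and note that
$(n-k)s_n^2=\sum_ux_u^2-|\bz_n|^2$. For $Y_n$, apply the multivariate central
limit theorem and the law of large numbers. For $Y_n^*$, realize each group as
an initial segment of an infinite sequence and condition on the data. Each
$v_u^*$ has mean zero. By A6 and the strong law, almost surely its covariance
tends to $\gamma$ and its fourth moments stay bounded. Lyapunov's theorem then
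gives $\bz_n^*\cvgd\bz$, and Chebyshev's inequality gives $s_n^*\cvgp\sigma$.
The two replicates are conditionally independent, so dominated convergence
yields their unconditional joint limit.

The modulus of continuity of a continuous $f$ at scale $2^{-m}(b-a)$ is at most
$3\|\Delta_mf\|$. By Lemma~\ref{lem:osc} and Markov's inequality, the moduli of
our processes therefore tend to zero in probability as $m\to\infty$, uniformly
in large $n$. Together with finite-dimensional convergence, this is the usual
criterion for convergence in $C(\calT)$ \citep[Theorem~7.5]{Bill}.
\end{proof}

\subsection{Proof of Propositions \ref{prop:null} and \ref{prop:alt}}
\label{pf:limit}

The hypothesis $H_0$ is the case $\bd=0$. Let $\bP_n$ be $\bP$ with $n_i/n$ in
place of $\tau_i$, so that $\bP_n\to\bP$. Since $\SSR_n=|\bP_n(\bz_n+\bd)|^2$,
\[
(k-1)F_{\max}=\|\bP_n(\bz_n+\bd)/s_n\|^2 .
\]
For bounded $\bd$, the right side is a continuous function of
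$(\bP_n,\bz_n,s_n)$ wherever $\min s_n>0$. As $\min\sigma>0$,
Lemma~\ref{lem:conv} gives
\[
(k-1)F_{\max}\cvgd\|\bP(\bz+\bd)/\sigma\|^2=\|\bU^T\bz/\sigma+\bdelta\|^2 ,
\]
and $\bU^T\bz/\sigma$ has the law of $\bw$. \qed

\medskip
The same argument at a single point $t_0$ shows that, for any $\bd$,
\begin{equation}\label{eq:point}
(k-1)F_n(t_0)\cvgd|\bw(t_0)+\bdelta(t_0)|^2 .
\end{equation}
Now suppose that $\bd$ is unbounded. If $\bP\bd$ is unbounded, then
$R_1=\infty$, and $F_{\max}\cvgp\infty$ by \eqref{eq:point}. If $\bP\bd$ is
bounded, write $\bd=\bP\bd+\bb\bb^T\bd$. When $\bP_n=\bP$, we may replace $\bd$
by the bounded function $\bP\bd$. When $\bP_n\ne\bP$, we have
$F_{\max}=\infty$ although $R_1<\infty$, so this case must be excluded.

\subsection{Proof of Proposition \ref{prop:boot}}\label{pf:boot}

We first show that $G$ is continuous, and strictly increasing on $[0,\infty)$.
It is enough to do this for $H(x)=P(\|\bw\|\le x)$. On a finite grid $\bw$ is a
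linear image of a standard normal vector $\xi$, and the pairs $(\xi,x)$ with
$\max|\bw|\le x$ form a convex set. Marginals of log-concave functions are
log-concave \citep{Pre}, so refining the grid shows that $H$ is log-concave.
For $x>0$, some ball of radius $x/2$ has positive probability, by separability.
Since $\bw$ has the law of $(\bw'-\bw'')/\sqrt2$ for independent copies
$\bw',\bw''$, we get
\[
0<H(x)\le P(|w_1(a)|\le x)<1 .
\]
Thus $H(0+)=0$, and on $(0,\infty)$ the function $\log H$ is finite, concave
and negative, with limit $0$ at infinity. It is therefore continuous and
strictly increasing.

Lemma~\ref{lem:conv} and the argument of Section~\ref{pf:limit}, with $\bd=0$,
show that $(F_{\max}^*,F_{\max}^{**})$ converges in law to a pair of
independent copies of $R_0$. Hence
\[
\E G_n(x)\to G(x),\qquad
\E G_n(x)^2=P(F_{\max}^*\le x,\ F_{\max}^{**}\le x)\to G(x)^2 .
\]
So $G_n(x)\cvgp G(x)$. The convergence is uniform because $G_n$ is monotone and
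$G$ is continuous. Taking $x=C_\alpha\pm\eps$ gives $C_\alpha^*\cvgp C_\alpha$.
The level follows from Proposition~\ref{prop:null} and Slutsky's theorem. \qed

\subsection{Proof of Proposition \ref{prop:power}}\label{pf:power}

Choose $t_0$ with $|\bdelta(t_0)|\ge\delta/\sqrt{b-a}$. Since
$F_{\max}\ge F_n(t_0)$ and $C_\alpha^*\cvgp C_\alpha$, \eqref{eq:point} gives
\[
\liminf_nP(F_{\max}\ge C_\alpha^*)\ge
P\big(|\bdelta(t_0)|-|\bw(t_0)|>\sqrt{(k-1)C_\alpha}\big),
\]
and $|\bw(t_0)|$ has the law of $\chi_{k-1}$. \qed

\subsection{Proof of Proposition \ref{prop:moment}}

This is Kolmogorov's chaining argument. For centered i.i.d.\ real variables
$\xi_j$ and $p\ge2$, the Marcinkiewicz--Zygmund inequality gives
$\E|N^{-1/2}\sum_{j\le N}\xi_j|^p\le c_p\E|\xi_1|^p$. So every $Z_N$ satisfies
\eqref{eq:moment} with constant $c_pL$. By continuity,
\[
\Delta_mZ_N(t)=\sum_{l>m}\{Z_N(\pi_lt)-Z_N(\pi_{l-1}t)\}.
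\]
The $l$th term is either zero or one of the $2^l$ increments between neighbors
in the $l$th grid. Bounding the $p$th power of their maximum by the sum of
their $p$th powers, we obtain
\[
K_m\le\sum_{l>m}\big[2^lc_pL\{2^{-l}(b-a)\}^{1+\eta}\big]^{1/p}
=O(2^{-m\eta/p}),
\]
as claimed. \qed

\subsection{Proof of Proposition \ref{prop:grid}}

On a fixed grid, Sections \ref{pf:limit} and \ref{pf:boot} use only the
finite-dimensional part of Lemma~\ref{lem:conv}. For the last assertion, take
$\Lambda$ to be the H\"older constant of order $\tilde\beta$ of
$|\bw+\bdelta|^2/(k-1)$. \qed

\subsection{Proof of Proposition \ref{prop:counter}}

The paths are continuous, $|v|\le1$ and $\E[v(t)\mid J]=0$. The variance is a
positive constant. Since $h_j\ge0$ has average $3\ell_j$ and total variation
$2$ per period,
\[
\E|h_j(s+U)-h_j(t+U)|\le\min\{6\ell_j,\,2|s-t|/\ell_j\}\le\sqrt{12|s-t|}.
\]
Hence $|\gamma(s,r)-\gamma(t,r)|\le\sqrt{12|s-t|}$, and Condition A holds.

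For both the sample and the bootstrap sample we can write
$n(\bar x_1-\bar x_2)=\sum_uc_uv_u$, where
\begin{itemize}
\item[(i)] the weights $c_u$ are independent of the data, and
$\E\sum_uc_u^2=O(n)$;
\item[(ii)] for some $\theta>0$, with probability tending to $1$, at least
$\theta n$ of the weights are at least $1$.
\end{itemize}
For the sample this is clear. For the bootstrap, let subject $u$ be drawn $N_u$
times into group 1 and $N_u'$ times into group 2, and put
$e_u=nN_u/n_1-nN_u'/n_2$. Then $c_u=e_u-\bar e_{g(u)}$, so
$\sum c_u^2\le\sum e_u^2$ and (i) follows. As $\bar e_1\le n/n_1$, we have
$c_u\ge1$ whenever $g(u)=1$, $N_u\ge2$ and $N_u'=0$. The number of such $u$ has
mean of order $n$. Changing one draw changes it by at most $2$, so its variance
is $O(n)$ by the Efron--Stein inequality. This gives (ii).

Let $(J_u,U_u)$ be the variables defining $v_u$, and let
$q=\lceil n^{3/5}\rceil$. For each $j\le q$ select the first subject $u_j$ with
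$c_{u_j}\ge1$ and $J_{u_j}=j$. For some $\theta'>0$, the probability that this
is impossible is at most $o(1)+q\exp(-\theta'nq^{-3/2})$, which tends to $0$.
Every interval of length $2\ell_j$ contains an interval of length $2\ell_{j+1}$
on which $h_j(\cdot+U_{u_j})=1$. Take the leftmost such interval for
$j=1,\ldots,q$ in turn, starting from $[0,2\ell_1]$. At the left endpoint $t^*$
of the last one, $v_{u_j}(t^*)\ge5/8$ for all $j\le q$.

Condition on the weights, on all the $J_u$ and on the selected $U_u$. Then
$t^*$ is fixed, and the remaining $v_u(t^*)$ are independent, centered and
bounded by $1$. By (i),
\[
n\{\bar x_1(t^*)-\bar x_2(t^*)\}\ge\tfrac58n^{3/5}-O_P(n^{1/2}).
\]
Finally, $\SSR_n\ge\frac12\min(n_1,n_2)(\bar x_1-\bar x_2)^2$ and
$\SSE_n\le4n$. So both statistics exceed a positive multiple of $n^{1/5}$ with
probability tending to $1$. \qed

\subsection{Proof of Proposition \ref{prop:nec}}

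Put $\bX_n=\bP_n\bz_n$. Its first coordinate is $\sqrt{n_1}(\bar v_1-\bar v)$.

\emph{Step 1: approximation by finitely many functions.} Let
\[
T_n(\bd)=\min\{1,\|(\bX_n+\bP_n\bd)/s_n\|\},\qquad
T(\bd)=\min\{1,\|\bP(\bz+\bd)/\sigma\|\}.
\]
Define $T_{n,m}(\bd)\le T_n(\bd)$ by restricting the supremum to the $m$th
dyadic grid. Fix $\eps\in(0,1)$. By separability there is a finite set
$\mathcal D$ of continuous functions with $\E\min_{\mathcal D}T(\bd)<\eps^2$.
We have
\[
\min_{\mathcal D}T_n(\bd)\le\min_{\mathcal D}T_{n,m}(\bd)
+\sum_{\mathcal D}\{T_n(\bd)-T_{n,m}(\bd)\}.
\]
Take expectations and let $n\to\infty$, using the hypothesis for each
$T_n(\bd)$ and finite-dimensional convergence for the $T_{n,m}(\bd)$. Then let
$m\to\infty$. This gives $\limsup_n\E\min_{\mathcal D}T_n(\bd)<\eps^2$. So for
large $n$, with probability at least $1-\eps$,
\begin{equation}\label{eq:net}
\|\bX_n+\bP_n\bd\|\le\eps\|s_n\|\quad\text{for some }\bd\in\mathcal D .
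\end{equation}

\emph{Step 2: $\|s_n\|=O_P(1)$.} Let $L_n^2$ be the maximum of
$n^{-1}\sum_u(v_u-\bar v)^2$, first attained at $t^*$. Then $\|s_n\|\le2L_n$
for large $n$. When $L_n>0$, put
\[
a_u=\frac{v_u(t^*)-\bar v(t^*)}{\sqrt n\,L_n},\qquad V=\sum_{g(u)=1}a_u .
\]
Then $\sum a_u=0$, $\sum a_u^2=1$ and $|\bX_n(t^*)|\ge L_n|V|$. Condition on
the unordered collection of the $n$ curves. This fixes $L_n$ and $t^*$, and
makes $V$ a sum of $n_1$ draws without replacement. Its second moment is
$n_1(n-n_1)/\{n(n-1)\}$. The mean of a convex function of such a sum is at most
its value under sampling with replacement \citep[Theorem~4]{H63}, so the fourth
moment is at most $n_1/n+3(n_1/n)^2\le4$. By the Paley--Zygmund inequality,
$|V|\ge\kappa$ with conditional probability at least $\kappa$ for large $n$,
where $\kappa>0$ depends only on $\tau_1$.

Take $\eps<\kappa/4$ and $D=\max_{\mathcal D}\|\bd\|$. If $|V|\ge\kappa$ and
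\eqref{eq:net} holds, then $\kappa L_n\le D+2\eps L_n$, so $L_n\le2D/\kappa$.
Therefore $\kappa P(L_n>2D/\kappa)\le\eps$ for large $n$. As $\eps$ is
arbitrary, the claim follows.

\emph{Step 3: tightness.} On the event \eqref{eq:net},
$\|\Delta_m\bX_n\|\le\max_{\mathcal D}\|\Delta_m\bd\|+2\eps\|s_n\|$. With
Step 2 this yields
\begin{equation}\label{eq:equi}
\lim_{m\to\infty}\limsup_{n\to\infty}P(\|\Delta_m\bX_n\|>\eta)=0
\qquad(\eta>0).
\end{equation}
For large $N$ take $n=\lceil2N/\tau_1\rceil$, and form $Z_N$ from the first $N$
curves of group 1. The first coordinate of $\bX_n$ is $\lambda_NZ_N+W_N$, where
$\lambda_N\to(1-\tau_1)/\sqrt2$ and $W_N$ is independent of $Z_N$. Also
$\E|\Delta_mW_N(t)|^2\le\E|\Delta_mv(t)|^2$, which tends to $0$ uniformly in
$t$ by A5. Condition on $Z_N$ and apply Chebyshev's inequality to
$\Delta_mW_N$ at a point where $\lambda_N|\Delta_mZ_N|>2\eta$, if there is one.
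For all large $m$ we get
\[
P(\lambda_N\|\Delta_mZ_N\|>2\eta)\le2P(\|\Delta_m\bX_n\|>\eta).
\]
By \eqref{eq:equi} and the criterion used in Lemma~\ref{lem:conv}, $Z_N$
converges in law in $C(\calT)$. The family $(Z_N)$ is thus tight, and
$\sup_NP(\|\Delta_mZ_N\|>\eta)\to0$ for each $\eta>0$.

Normalized i.i.d.\ sums $Z_N$ that converge in law in a separable Banach space
satisfy $\sup_N\E\|Z_N\|^p<\infty$ for $0<p<2$ \citep[Section~10.1]{LT}. Hence
the variables $\|\Delta_mZ_N\|\le2\|Z_N\|$ are uniformly integrable, and
$K_m\to0$. \qed

\end{document}
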